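\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,bm}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Truthful and Efficient Noise Pricing in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL), a client who protects his privacy by adding noise also degrades the model that everyone shares. Hong and Duan proposed a pricing mechanism for a server that sees neither the clients' privacy sensitivities nor their noise levels. Their main result is that prices can deliver truthful reporting, socially optimal noise and ex-ante budget balance. We derive all three guarantees from one inequality. The expected harm that a client causes to the others is concave in his noise variance, and we let his report select a tangent line of this function as his price. The proof needs no equilibrium equations or case analysis, and it covers any finite set of types. It recovers the original penalty coefficients up to misprints and replaces the original reward by a closed formula. We also study clients who change their report and their noise together, which the original definition of truthfulness leaves out. With two types, the optimum can be protected against them exactly when it gives the more sensitive type at least as much noise. This condition can fail, but client-specific prices always give such protection at no higher social cost.
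\end{abstract}

\section{Introduction}

Federated learning (FL) trains a shared model from updates that clients compute on their own data \cite{kairouz}. Since updates can leak information, a client may perturb them with Gaussian noise to obtain differential privacy \cite{dwork}. He keeps the whole privacy benefit and bears only part of the accuracy loss. A server that wants to correct this faces two obstacles: it does not know how much he values privacy, and it cannot check how much noise he added.

Each obstacle has been studied separately. Fallah et al. \cite{fallah} and Xu et al. \cite{xu} elicit private privacy costs. Cai et al. \cite{cai} control the hidden variance of data sources by charging for squared disagreement with their peers, and Dorner et al. \cite{dorner} use such charges against competing FL clients. Hong and Duan \cite{HD} treat both obstacles together. Their main result \cite[Proposition 5]{HD} combines a quadratic penalty, a reward and a constant refund. They reach it by deriving a system of nonlinear equilibrium equations for each of three reporting cases. The rewards are then expressed through four quantities left, with the proofs, to a technical report. We have not seen that report, and we know of no other proof.

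In this paper, we start from the price that the server would charge if it could see the noise, namely the expected harm to the other clients. This harm is concave in the noise variance, while the expected quadratic penalty is affine in it. The server can therefore offer the tangent lines of the harm as a menu. A tangent lies above the curve, which gives truthfulness. It has the slope of the curve at the point of contact, which gives efficiency.

Both ingredients are classical. Charging the expected externality goes back to Groves \cite{groves} and d'Aspremont and G\'erard-Varet \cite{agv}; see also \cite{pratt}. Menus of tangents underlie proper scoring rules \cite{savage} and the linear contracts of Laffont and Tirole \cite{lt}. The model and the form of the price are those of \cite{HD}. Our contribution is to observe that the externality is concave here and that this suffices, and then to settle the question of joint deviations.

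Section II recalls the model. Section III contains the whole proof of the main result and compares our formulas with the original ones. Section IV and the Appendix treat the stronger requirement against joint deviations, and the main proof uses neither. Section V concludes.

\section{System Model and Problem Formulation}

We use the cost model of \cite{HD}, and none of its equilibrium results.

\subsection{Preliminaries}

\textbf{Types.}
There are $N\ge2$ clients. Their privacy sensitivities $\alpha_i$ are private and i.i.d. with finite support $\mathcal G\subset[0,1]$. The result in \cite{HD} concerns the \emph{binary case}, where $\mathcal G=\{\alpha_L,\alpha_H\}$, $\alpha_L<\alpha_H$ and $\Pr(\alpha_i=\alpha_L)=\eta\in(0,1)$.

\textbf{Costs.}
Client $i$ uploads a parameter $\tilde{\mathbf w}_i$ with independent noise of standard deviation $\sigma_i\in(0,\infty)$. Under aggregation weights $\rho_j$, the global model has noise variance $v=\sum_j\rho_j^2\sigma_j^2$. The cost of client $i$ is
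\begin{equation*}
J_i=(1-\alpha_i)g(v)+\frac{\alpha_ik}{\sigma_i},\qquad
g(v)=\kappa\Big(\sqrt v+\frac{v}{2L_F}\Big).
\end{equation*}
The two terms measure accuracy loss and privacy loss. The constants $\kappa,L_F,k$ are positive, and $k$ is written $cS$ in \cite{HD}. The function $g$ is increasing and concave.

\subsection{Mechanism Design at the Server}

A \emph{noise plan} $s$ prescribes a level $s_i(t)\in(0,\infty)$ for each client $i$ and type $t$. It is \emph{symmetric} if $s_i$ does not depend on $i$. A client \emph{follows} the plan if he reports $\alpha_i$ and uses $\sigma_i=s_i(\alpha_i)$. The game has two stages.
\begin{itemize}
\item In Stage I, the server commits to a plan, to the weights $\rho_i=s_i(\hat\alpha_i)^{-2}/\sum_js_j(\hat\alpha_j)^{-2}$ for reports $\hat{\bm\alpha}$, and to prices
\begin{equation*}
P_i=\beta_i(\hat\alpha_i)\Big(\tilde{\mathbf w}_i-\frac1N\sum_j\tilde{\mathbf w}_j\Big)^2-r_i(\hat{\bm\alpha})-q .
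\end{equation*}
\item In Stage II, each client chooses $\hat\alpha_i$ and $\sigma_i$, knowing only his own type.
\end{itemize}
As in \cite[Eq.~(13)]{HD}, the squared deviation in $P_i$ has mean
\begin{equation*}
m_i(\bm\sigma)=\theta\sigma_i^2+\frac1{N^2}\sum_{j\ne i}\sigma_j^2,
\qquad \theta=\Big(\frac{N-1}{N}\Big)^2 .
\end{equation*}
So client $i$'s total cost is $\bar J_i=J_i+\beta_im_i-r_i-q$. We write $\bar J_i(t,z)$ for its value when he reports $t$ and uses noise level $z$ while the others follow the plan. This value also depends on the true types. We write $\E_{-i}$ for the expectation over the others' types.

\begin{defn}[Truthfulness {\cite[Definition 2]{HD}}]\label{def:truth}
A mechanism is truthful if, at every type profile and with the noise levels held at those played, no misreport lowers a client's cost:
\begin{equation*}
\bar J_i(\alpha_i,s_i(\alpha_i))\le\bar J_i(t,s_i(\alpha_i))
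\quad\text{for all } i,\ \bm\alpha,\ t .
\end{equation*}
\end{defn}

\begin{defn}[Social Optimum]\label{def:opt}
Let $W(s)=\E\sum_iJ_i$ be the expected social cost when everyone follows $s$. A social optimum $\sigma^{**}$ is a minimizer of $W$ over symmetric plans.
\end{defn}

In the binary case, this is the pair $(\sigma^{**}(\alpha_L),\sigma^{**}(\alpha_H))$ in terms of which \cite[Proposition 5]{HD} is stated.\footnote{The optimum has to be taken in expectation. At a fixed profile of positive types, no finite noise levels minimize the social cost. Indeed, given $X=\sum_j\sigma_j^{-2}$, the sum $\sum_j\alpha_j/\sigma_j$ exceeds $\sqrt X\min_j\alpha_j$, and it approaches this value when all clients but one of the least sensitive let their noise tend to infinity.} Like that statement, we take its existence as given. It exists whenever $\mathcal G\subset(0,1)$. In that case $W\to\infty$ as any $s(t)\to0$, by the privacy term, and as any $s(t)\to\infty$, by the event that all clients have type $t$. Existence forces $0\notin\mathcal G$, because $W$ would be strictly increasing in $s(0)$.

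\section{Game Analysis and Mechanism Design under Incomplete Information}

\subsection{Pricing by Tangent Lines in Stage I}

Fix a plan $s$ and a client $i$, and put
\begin{equation*}
Y=\sum_{j\ne i}s_j(\alpha_j)^{-2},\qquad A=\sum_{j\ne i}(1-\alpha_j).
\end{equation*}
Suppose that his noise variance were $u$ and that the server weighted him accordingly. The accuracy loss and its expected cost to the others would then be
\begin{equation*}
\ell(u)=g\Big(\frac{u}{1+uY}\Big),\qquad h_i(u)=\E_{-i}[A\,\ell(u)] .
\end{equation*}
Both $g$ and $u\mapsto u/(1+uY)$ are increasing and concave, and $A\ge0$. Hence $h_i$ is nondecreasing and concave.

\begin{defn}[Tangent Pricing Mechanism]\label{def:mech}
Given a plan $s$, write $\hat s_j=s_j(\hat\alpha_j)$ and set
\begin{align*}
\beta_i(\hat\alpha_i)&=h_i'(\hat s_i^2)/\theta,\\
r_i(\hat{\bm\alpha})&=\beta_i(\hat\alpha_i)\,m_i(\hat{\bm s})-h_i(\hat s_i^2),\\
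q&=\frac1N\sum_j\E\,h_j\big(s_j(\alpha_j)^2\big).
\end{align*}
\end{defn}

The reward thus returns the penalty predicted from the reports, less the predicted harm.

\subsection{Clients' Decisions in Stage II}

The next inequality describes all of a client's options at once.

\begin{lemma}\label{lem:key}
Under Definition \ref{def:mech}, for every type profile, report $t$ and noise level $z$,
\begin{equation*}
\bar J_i(t,z)\ge B_i(z):=(1-\alpha_i)\ell(z^2)+\frac{\alpha_ik}{z}+h_i(z^2)-q,
\end{equation*}
with equality if $z=s_i(t)$.
\end{lemma}

\begin{proof}
Let $u=s_i(t)^2$. The client's weight is $\rho=1/(1+uY)$, and
\begin{equation}\label{eq:var}
v=\rho^2z^2+\frac{(1-\rho)^2}{Y}\ge\frac{z^2}{1+z^2Y},
\end{equation}
because this quadratic in $\rho$ is smallest at $1/(1+z^2Y)$. In his mean price, the others' noise cancels between the penalty and the reward. What remains is
\begin{equation}\label{eq:price}
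h_i(u)+h_i'(u)(z^2-u)-q\ge h_i(z^2)-q,
\end{equation}
by concavity. Both (\ref{eq:var}) and (\ref{eq:price}) are equalities when $z^2=u$. Since $g$ is increasing, the claim follows.
\end{proof}

We can now prove the guarantees of \cite[Proposition 5]{HD}, together with budget balance.

\begin{prop}[Main Result]\label{prop:main}
For $s=\sigma^{**}$, the mechanism in Definition \ref{def:mech} has the following properties.
\begin{enumerate}
\item[(i)] It is truthful.
\item[(ii)] It achieves the social optimum: when the others follow the plan, $\sigma^{**}(\alpha_i)$ is the unique minimizer of client $i$'s expected cost $z\mapsto\E_{-i}\bar J_i(\alpha_i,z)$.
\item[(iii)] It is ex-ante budget balanced: $\E\sum_iP_i=0$ when everyone follows the plan.
\end{enumerate}
\end{prop}

\begin{proof}
Let $z^*=s_i(\alpha_i)$.

(i) By Lemma \ref{lem:key}, $\bar J_i(t,z^*)\ge B_i(z^*)=\bar J_i(\alpha_i,z^*)$.

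(ii) Regard $W$ as a function of the single entry $z=s_i(\alpha_i)$ of the plan. Up to a positive factor and an additive constant, it equals
\begin{equation}\label{eq:social}
\E_{-i}\big[(1-\alpha_i+A)\ell(z^2)\big]+\frac{\alpha_ik}{z}-q=\E_{-i}B_i(z).
\end{equation}
For each type $t$, the $N$ derivatives $\partial W/\partial s_j(t)$ at $\sigma^{**}$ are equal by symmetry and sum to zero by optimality. So (\ref{eq:social}) has derivative zero at $z^*$. By Lemma \ref{lem:key}, the smooth function $\E_{-i}\bar J_i(\alpha_i,\cdot)$ touches (\ref{eq:social}) from above at $z^*$, so its derivative vanishes there too. This function is strictly convex. Indeed, $v$ in (\ref{eq:var}), its square root (a Euclidean norm) and the price in (\ref{eq:price}) are convex in $z$, and $\alpha_ik/z$ is strictly convex. Hence $z^*$ is its unique minimizer.

(iii) By equality in (\ref{eq:price}), client $i$'s mean price is $h_i(s_i(\alpha_i)^2)-q$. Sum over $i$ and take expectations.
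\end{proof}

\subsection{Comparison with the Original Mechanism}

The proof is now complete. This subsection relates it to the formulas of \cite{HD}. In the binary case, we abbreviate the levels of a symmetric plan as $s_L$ and $s_H$.

\textbf{Penalty Coefficients.}
Let $\phi(X)=\kappa(X^{-3/2}+X^{-2}/L_F)$. Then $\ell'(u)=\phi(u^{-1}+Y)/(2u^2)$, so
\begin{equation}\label{eq:beta}
\beta^t=\frac{N^2\,\E_{-i}\big[A\,\phi(s_t^{-2}+Y)\big]}{2(N-1)^2s_t^4},\qquad t\in\{L,H\}.
\end{equation}
Let $\pi(n)$ be the probability that exactly $n$ of the other clients have the low type. Expanding (\ref{eq:beta}) over $n$ and using $(1-\eta)n\pi(n)=\eta(N-n)\pi(n-1)$ gives the coefficients of \cite[Proposition 5]{HD}, with two corrections. The weights $p(n)$ there must be read as $\pi(n)$, as in \cite[Lemma 1]{HD}, and the factor $N-n$ in the last sum for $\beta^H$ must be $N-1-n$. The corrections are forced, since the first-order condition for (ii) determines $\beta^t$.

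\textbf{Rewards.}
Our reward differs from the printed one, whose constants we do not verify. That reward has the form $r^tp(\hat N_L)$, where $t$ is the client's report, $\hat N_L$ counts the low reports, and $p$ is the $\mathrm{Bin}(N,\eta)$ mass function. This form can be kept by choosing
\begin{equation*}
r^t=\E_{-i}[r_i]\big/\E_{-i}[p(\hat N_L)],
\end{equation*}
with both expectations taken at report $t$ against truthful opponents. All the expected costs $\E_{-i}\bar J_i(t,z)$ are then unchanged. So (ii) and (iii) persist, and (i) holds in expectation over the others' types. Moving a constant from $q$ into $r_i$ beforehand makes $r^L,r^H\ge0$.

\textbf{The Three Reporting Cases.}
Hong and Duan also compare each type's expected cost under truthful reporting with the cases where all clients send the same report and where all clients lie. Their rewards are undefined at $\eta=1/2$, so let $\eta\ne1/2$. For $N\ge3$, let $n$ count the low reports of the \emph{other} clients, add
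\begin{equation*}
M_1\mathbf 1\{0<n<N-1\}+M_2(2\eta-1)n
\end{equation*}
to $r_i$, and subtract its truthful mean from $q$. A client cannot influence this bonus, so Proposition \ref{prop:main} is unaffected. If all clients lie, the first term is unchanged and the mean of the second falls by $M_2(2\eta-1)^2(N-1)$. If all send the same report, the first term vanishes. The rest of the cost is bounded below over all reports and noise levels. Taking $M_2$ and then $M_1$ large therefore makes both types strictly prefer the truthful case. For $N=2$, the indicator that the two reports differ serves as the first term for this comparison. It preserves (ii) and (iii), though not necessarily (i).

\section{Game Analysis and Mechanism Design under Joint Deviations}

Definition \ref{def:truth} holds the noise fixed while the report varies. One may ask for more.

\begin{defn}[Joint Incentive Compatibility]
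A mechanism is jointly incentive compatible if following the plan is a Bayesian Nash equilibrium in both decisions together, that is, if $(\alpha_i,s_i(\alpha_i))$ minimizes $\E_{-i}\bar J_i(t,z)$ for every $i$ and $\alpha_i$.
\end{defn}

\subsection{The Social Optimum with Binary Type Values}

If \cite[Proposition 5]{HD} is read in this stronger sense, it needs an extra hypothesis. The next result identifies the hypothesis exactly.

\begin{prop}\label{prop:joint}
Consider the binary case with $s=\sigma^{**}$.
\begin{enumerate}
\item[(a)] If $s_L\le s_H$, then the coefficients (\ref{eq:beta}), with suitable rewards $r^tp(\hat N_L)$ and refund $q$, give a jointly incentive compatible and ex-ante budget balanced mechanism.
\item[(b)] If $s_L>s_H$, then no prices based on the reports and uploads are jointly incentive compatible.
\item[(c)] Case (b) occurs for $N=399$, $\alpha_L=1/4$, $\alpha_H=3/4$ and $\eta=79/80$, for all $\kappa$, $L_F$ and $k$.
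\end{enumerate}
\end{prop}

\begin{proof}
Part (a) is proved in the Appendix.

(b) We use the standard monotonicity argument (see \cite{rochet}). A client who copies both the report and the noise of the other type pays that type's expected price. Adding the two constraints against such copying cancels the prices and leaves $D(s_L)\le D(s_H)$, where
\begin{equation}\label{eq:D}
D(z)=(\alpha_H-\alpha_L)\big(\E_{-i}\ell(z^2)-k/z\big).
\end{equation}
Since $D$ is strictly increasing, $s_L\le s_H$.

(c) Take any symmetric plan $s$ with $s_L\le s_H$. Put $v_0=s_L^2/N$ and $\bar a=\frac1N\sum_j(1-\alpha_j)$. The aggregate variance is always at least $v_0$, so
\begin{equation*}
\frac{W(s)}N\ge\E[\bar a]\,g(v_0)+\frac{79}{320}\cdot\frac{k}{s_L}.
\end{equation*}
Now let $s'_L=2s_L$ and $s'_H=s_L/10$. With $N_H$ clients of the high type, the variance under $s'$ is $v'=4v_0/(1+N_H)$, and
\begin{equation*}
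\E\frac1{1+N_H}=\frac{1-\eta^{N+1}}{(N+1)(1-\eta)}<\frac15 .
\end{equation*}
Since $\bar a\le3/4$ and $\E[\bar a]=119/160$, we get $\E[\bar av']\le\frac35v_0<\E[\bar a]v_0$. Bounding $g$ by its tangent at $v_0$ gives $\E[\bar ag(v')]\le\E[\bar a]g(v_0)$. The expected privacy cost per client under $s'$ is $\frac{139}{640}k/s_L<\frac{79}{320}k/s_L$. Thus $W(s')<W(s)$, and $s$ is not optimal.
\end{proof}

In this example, it is cheaper to have a few clients upload precise parameters than to have many upload moderately precise ones. A symmetric plan can single out a few clients only by their rare type, even when that type is the more sensitive one.

\subsection{Pricing Mechanism with Client-Specific Plans}

The obstruction disappears if the server may treat clients differently. Lemma \ref{lem:key} then gives joint incentive compatibility directly.

\begin{prop}\label{prop:general}
Let $\mathcal G\subset(0,1]$ be finite, and let $s^\circ$ be any plan, for instance $\sigma^{**}$. There is a truthful, jointly incentive compatible and ex-ante budget balanced mechanism whose plan $s$ satisfies $W(s)\le W(s^\circ)$.
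\end{prop}

\begin{proof}
Let $W_\lambda(s)=W(s)+\lambda\E\sum_js_j(\alpha_j)^2$. If $s^\circ$ minimizes $W$ over all plans, take $\lambda=0$ and $s=s^\circ$. Otherwise, some plan $s'$ has $W_\lambda(s')<W(s^\circ)$ for a small $\lambda>0$. As $W_\lambda\to\infty$ when any entry of the plan tends to $0$ or $\infty$, it has a minimizer $s$, and $W(s)\le W_\lambda(s')<W(s^\circ)$.

Use Definition \ref{def:mech} for this plan, with $h_i(u)+\lambda u$ in place of $h_i(u)$. This function is still concave, so Lemma \ref{lem:key} and the proofs of (i) and (iii) apply unchanged. As in (\ref{eq:social}), $\E_{-i}B_i$ is now $W_\lambda$ as a function of the entry $s_i(\alpha_i)$, up to a positive factor and a constant. It is therefore smallest at $z^*=s_i(\alpha_i)$, and for all $t$ and $z$,
\begin{align*}
\E_{-i}\bar J_i(t,z)&\ge\E_{-i}B_i(z)\\
&\ge\E_{-i}B_i(z^*)=\E_{-i}\bar J_i(\alpha_i,z^*).\qedhere
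\end{align*}
\end{proof}

\section{Conclusion}

The guarantees of Hong and Duan follow from pricing each client by a tangent line of his expected externality. One inequality gives truthfulness and efficiency for any finite set of types, and a constant refund balances the budget. When clients can change their report and noise together, no prices can sustain the symmetric optimum for all parameters. Tangent prices for a client-specific plan withstand these deviations and achieve an expected social cost that is at least as low.

\appendix[Proof of Proposition \ref{prop:joint}(a)]

All expectations are over the others' types. For $\tau,t\in\{L,H\}$, put $a_t=1-\alpha_t$, $b_t=h_i'(s_t^2)$, $\rho_t=1/(1+s_t^2Y)$ and
\begin{align*}
U_t(z)&=\E\,g\big(\rho_t^2z^2+(1-\rho_t)^2/Y\big),\\
C_{\tau t}(z)&=a_\tau U_t(z)+\alpha_\tau k/z+b_tz^2 .
\end{align*}
By (\ref{eq:var}), $U_t(z)\ge U(z):=\E\,\ell(z^2)$, with equality at $s_t$.

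A client of type $\tau$ who reports $t$ has expected cost $C_{\tau t}(z)+d_t$, where $d_t$ depends only on the report. The choice of $r^L,r^H\ge0$ can give $d_L-d_H$ any value, and $q$ then balances the budget. By Proposition \ref{prop:main}(ii), the convex function $C_{tt}$ is smallest at $s_t$. So a suitable value of $d_L-d_H$ exists provided that, for all $y,z>0$,
\begin{equation}\label{eq:cycle}
C_{LH}(y)+C_{HL}(z)\ge C_{LL}(s_L)+C_{HH}(s_H).
\end{equation}

\textbf{Step 1: Reduction to One Variable.}
Since $s_L\le s_H$, we have $\rho_L\ge\rho_H$ and, by concavity, $b_L\ge b_H$. The integrand in
\begin{equation*}
U_t'(z)=\kappa\,\E\Big[\frac{\rho_tz}{\sqrt{z^2+(1/\rho_t-1)^2/Y}}+\frac{\rho_t^2z}{L_F}\Big]
\end{equation*}
increases with $\rho_t$, so $U_L'\ge U_H'>0$. Hence both $C_{LH}'$ and $C_{HL}'$ are at least $C_{HH}'$ and at most $C_{LL}'$. They are therefore nonpositive below $s_L$ and nonnegative above $s_H$, and we may assume $y,z\in[s_L,s_H]$.

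Let $x=\min(y,z)$. With $D$ as in (\ref{eq:D}), we have $C_{LH}\ge C_{HH}+D$. Both $D$ and $C_{HL}-C_{HH}$ are nondecreasing. So the left side of (\ref{eq:cycle}) is at least
\begin{equation*}
C_{HH}(\max(y,z))+C_{HL}(x)+D(x)\ge C_{HH}(s_H)+G(x),
\end{equation*}
where $G(x)=a_LU(x)+\alpha_Lk/x+b_Lx^2$. As $G(s_L)=C_{LL}(s_L)$, it remains to prove that $G'\ge0$ on $[s_L,s_H]$.

\textbf{Step 2: Monotonicity of $G$.}
Put $\psi_Y(x)=\phi(x^{-2}+Y)/x$, which equals $x^2\frac{d}{dx}\ell(x^2)$. The stationarity of (\ref{eq:social}) reads
\begin{equation}\label{eq:foc}
\alpha_tk=\E[(a_t+A)\psi_Y(s_t)],\qquad t\in\{L,H\}.
\end{equation}
Also $2b_Ls_L^3=\E[A\psi_Y(s_L)]$. With $\xi=x/s_L\ge1$, it follows that $x^2G'(x)$ is the expectation of
\begin{equation}\label{eq:integrand}
a_L\big(\psi_Y(x)-\psi_Y(s_L)\big)+(\xi^3-1)A\,\psi_Y(s_L).
\end{equation}
We show that (\ref{eq:integrand}) is nonnegative at every type profile.

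If some other client has the low type, then $A\ge a_L$. Since $\phi$ decreases, $\psi_Y(x)\ge\psi_Y(s_L)/\xi$. So (\ref{eq:integrand}) is at least $a_L\psi_Y(s_L)(\xi^{-1}+\xi^3-2)\ge0$.

Otherwise, $Y$ takes its least value $Y_0=(N-1)s_H^{-2}$, and it suffices to show that $\psi_{Y_0}(x)\ge\psi_{Y_0}(s_L)$. As $\alpha_H>\alpha_L$ and $a_H<a_L$, (\ref{eq:foc}) forces $\psi_Y(s_H)/\psi_Y(s_L)>1$ for some $Y\ge Y_0$. This ratio is nonincreasing in $Y$, because $s_H^{-2}\le s_L^{-2}$ and $\phi$, a sum of log-convex functions, is log-convex. Hence $\psi_{Y_0}(s_H)>\psi_{Y_0}(s_L)$. Finally, with $X=x^{-2}+Y_0$, the derivative of $\psi_{Y_0}$ with respect to $1/x$ is
\begin{equation*}
\frac{\kappa}{X^2}\Big[Y_0\Big(\frac3{\sqrt X}+\frac4{L_FX}\Big)-2\sqrt X-\frac3{L_F}\Big].
\end{equation*}
The bracket is strictly decreasing in $X$, so $\psi_{Y_0}$ has no interior local minimum. Its minimum on $[s_L,s_H]$ is thus at an endpoint, which must be $s_L$. This proves (\ref{eq:cycle}). \hfill$\square$

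\begin{thebibliography}{99}

\bibitem{kairouz}
P.~Kairouz et al., ``Advances and open problems in federated learning,'' \emph{Found. Trends Mach. Learn.}, vol.~14, pp.~1--210, 2021.

\bibitem{dwork}
C.~Dwork and A.~Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol.~9, pp.~211--407, 2014.

\bibitem{fallah}
A.~Fallah, A.~Makhdoumi, A.~Malekian, and A.~Ozdaglar, ``Optimal and differentially private data acquisition: Central and local mechanisms,'' arXiv:2201.03968, 2022.

\bibitem{xu}
R.~Xu, Y.-J.~A. Zhang, and J.~Huang, ``JSAM: Privacy straggler-resilient joint client selection and incentive mechanism design in differentially private federated learning,'' arXiv:2602.21844, 2026.

\bibitem{cai}
Y.~Cai, C.~Daskalakis, and C.~Papadimitriou, ``Optimum statistical estimation with strategic data sources,'' in \emph{Proc. COLT}, 2015, arXiv:1408.2539.

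\bibitem{dorner}
F.~E. Dorner, N.~Konstantinov, G.~Pashaliev, and M.~Vechev, ``Incentivizing honesty among competitors in collaborative learning and optimization,'' in \emph{Proc. NeurIPS}, 2023, arXiv:2305.16272.

\bibitem{HD}
S.~Hong and L.~Duan, ``Regulating clients' noise adding in federated learning without verification,'' arXiv:2302.12735, 2023.

\bibitem{groves}
T.~Groves, ``Incentives in teams,'' \emph{Econometrica}, vol.~41, pp.~617--631, 1973.

\bibitem{agv}
C.~d'Aspremont and L.-A. G\'erard-Varet, ``Incentives and incomplete information,'' \emph{J. Public Econ.}, vol.~11, pp.~25--45, 1979.

\bibitem{pratt}
J.~W. Pratt and R.~Zeckhauser, ``Incentive-based decentralization: Expected-externality payments induce efficient behaviour in groups,'' in \emph{Arrow and the Ascent of Modern Economic Theory}, G.~R. Feiwel, Ed. New York University Press, 1987.

\bibitem{savage}
L.~J. Savage, ``Elicitation of personal probabilities and expectations,'' \emph{J. Amer. Statist. Assoc.}, vol.~66, pp.~783--801, 1971.

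\bibitem{lt}
J.-J. Laffont and J.~Tirole, ``Using cost observation to regulate firms,'' \emph{J. Polit. Econ.}, vol.~94, pp.~614--641, 1986.

\bibitem{rochet}
J.-C. Rochet, ``A necessary and sufficient condition for rationalizability in a quasi-linear context,'' \emph{J. Math. Econ.}, vol.~16, pp.~191--200, 1987.

\end{thebibliography}

\end{document}
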